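\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb}
\usepackage{fullpage}

\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\ones}{\mathbf 1}
\newcommand{\F}{\mathbf{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\title{The Cost of MEV Without a Monopolist}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of MEV is what a single validator gains by choosing the order of a
fixed list of $n$ transactions instead of drawing it at random. We ask how much
of this cost remains when $k$ sequencers choose the order together, using public
messages and no cryptography or trusted randomness, and a fraction $\beta<1$ of
them, fixed in advance, collude. The answer is governed by the
$L^{1/(1-\beta)}$ norm. For any nonnegative payoff and any protocol whose honest
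output is uniform, some coalition earns at least this norm of the payoff. We
give one polynomial-time protocol that holds every coalition to this amount, up
to a factor polylogarithmic in the number of orderings. For fixed $\beta<1/2$ it
improves the known spectral bound on the cost of MEV by a factor of order
$\sqrt{n!}$, which is impossible for $\beta>1/2$. The main step settles the
optimal error of collective sampling: for each given density $\mu$ and any
number of parties, the lower bound $\mu^{1-\beta}$ of Goldreich, Goldwasser, and
Linial is attained up to a factor depending only on $\beta$.
\end{abstract}

\section*{Introduction}
Whoever decides the order of the transactions in a block can profit from that
decision. This profit is known as \emph{miner extractable value}, or
MEV~\cite{daian}. A natural response is to take the decision away from any one
party and divide it among many. This paper is about how much such a division can
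achieve, and how to carry it out.

\paragraph{The cost of MEV.} Angeris, Chitra, Diamandis, and
Kulkarni~\cite{specter} measure the power of a monopolist by the gap between its
best payoff over all orderings and its average payoff. They bound this gap using
the spectrum of a graph on the permutations, though their upper and lower bounds
differ by a factor of at least $\sqrt{n!}$. They note that a trusted random
shuffle removes the gap, and they end by asking for the aggregate cost when
ordering rights are spread over several domains and no one party controls the
whole block. Later work has considered restricted sets of
orderings~\cite{chitra} and the welfare effects of having several
builders~\cite{oz}. We study the design version of the question: among all ways
of sharing the right to order a block, with nobody trusted to shuffle it, what
is the least that a coalition can be made to earn?

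\paragraph{Collective sampling.} For payoffs with values in $\{0,1\}$, this is a
classical problem in the full-information model of Ben-Or and Linial~\cite{bl}.
There, $k$ parties select an element of a finite set, while $\beta k$ of them
try to steer it into a target of density $\mu$. Goldreich, Goldwasser, and
Linial~\cite{ggl} showed that some coalition can succeed with probability at
least $\mu^{1-\beta}$. They matched this up to a constant for two parties. For
many parties and small $\beta$, their protocol has exponent $1-O(\beta)$.
Gradwohl, Vadhan, and Zuckerman~\cite{gvz} gave protocols with very few rounds
and nearly optimal tradeoffs that tolerate a dishonest majority.
(See~\cite{cgrs25} for a recent account of the area.) As far as we know, no
earlier protocol attains the lower bound up to a constant for an arbitrary
number of parties. The exact exponent matters for MEV, since it decides which
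moment of the payoff a coalition can extract.

\paragraph{This paper.} We show that, for every $k$, every $\beta<1$, and every
given density $\mu$, the bound $\mu^{1-\beta}$ is attained up to a factor
depending only on $\beta$. We also give a single protocol for all densities at
once, which loses a further factor of at most
$\min\{k^2,\log^3(e/\mu)\}^\beta$. It follows that the value of ordering rights
moves through the $L^q$ norms as the coalition grows, from the average
($q=1$) at $\beta=0$ to the maximum ($q=\infty$) at $\beta=1$, along
$q=1/(1-\beta)$. Spectral bounds are $L^2$ bounds, so their threshold is
$\beta=1/2$. Below it, the cost of MEV is at most a constant times the standard
deviation of the payoff, whatever the payoff is.

\paragraph{Scope.} As in~\cite{specter}, the list of transactions is fixed, so
we do not treat insertion or censorship. The coalition is chosen before the
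protocol starts and has unlimited computing power. Our upper bounds therefore
need no cryptographic assumptions, while the lower bound does not apply to
protocols that make them. Our constants are large, and we have not tried to make
the protocols practical.

\section{The cost of MEV of a coalition}
In this section we define the cost of MEV of a protocol, prove a lower bound
that holds for all protocols, and state the matching upper bounds.

\paragraph{Set up.} Fix a list $x$ of $n\ge2$ transactions and a real-valued
payoff $f$. We write $f(\pi)$ for $f(\pi(x))$, where $\pi$ is one of the $n!$
permutations, and $\E f$ for the average over $\pi$. The cost of MEV
of~\cite{specter} is
\[
    C(f)=\max_\pi f(\pi)-\E f.
\]
Norms are taken with respect to the uniform distribution, so
$\|f\|_q=(\E|f|^q)^{1/q}$, and $\sigma(f)=\|f-\E f\|_2$ is the standard
deviation. The \emph{density} of a subset of a finite set is the fraction of
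elements it contains.

\paragraph{Protocols.} There are $k$ sequencers. (A validator with several units
of stake may be treated as several sequencers.) A \emph{protocol} $\Pi$ is a
finite rooted tree. Each internal node belongs to one sequencer and carries a
probability distribution over its children, and each leaf is labeled by one of
$N$ outcomes. Starting at the root, the owner of the current node publicly
announces a child, until a leaf is reached. An honest sequencer draws the child
from the prescribed distribution, using fresh randomness. A missing or invalid
message is read as a default child, so staying silent gives no extra power. The
protocol is \emph{fair} if its output is uniform when everyone is honest. For
orderings, $N=n!$.

\paragraph{Coalitions.} A \emph{coalition} is a fixed set of $\beta k$
sequencers who choose their messages in any way they like, given everything
announced so far. The remaining sequencers are honest, and we write
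\[
    \alpha=1-\beta
\]
for their share. Let $V_\beta(\Pi,f)$ be the largest expected payoff that any
coalition of this size can obtain. Its \emph{cost of MEV} is
\[
    C_\beta(\Pi,f)=V_\beta(\Pi,f)-\E f.
\]
Every fair protocol has $C_0(\Pi,f)=0$ and $C_1(\Pi,f)=C(f)$. A useful benchmark
in between is an ideal lottery that hands the entire block to a uniformly chosen
sequencer, which has cost $\beta C(f)$.

\paragraph{Conventions.} We assume $\alpha>0$ from now on. The letters $K$ and
$c$ denote positive constants that may change from line to line. They depend
only on a lower bound for $\alpha$, and never on $n$, $N$, $k$, or the payoff.
Logarithms are natural unless marked. Since the coalition is fixed and honest
randomness is fresh, any guarantee for a protocol also holds when it is run as a
subroutine, conditionally on all earlier messages.

\subsection{A lower bound}
The next bound is the real-valued form of the bound in~\cite{ggl}. We include
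the short induction for completeness.

\paragraph{Theorem 1.} \emph{For every fair protocol $\Pi$ and every payoff
$f\ge0$,}
\begin{equation}\label{eq:lower}
    V_\beta(\Pi,f)\ge\|f\|_{1/\alpha}.
\end{equation}

\paragraph{Proof.} Let $H$ range over the $Q=\binom{k}{\alpha k}$ possible sets
of honest sequencers, and let $V_H(v)$ be the best expected payoff of the
complementary coalition, starting from node $v$. We claim that
\[
    \prod_H V_H(v)^{1/(\alpha Q)}\ge\E[f^{1/\alpha}\mid v],
\]
where the right side is computed under honest play. At a leaf this is an
equality. Suppose that $v$ belongs to sequencer $i$, and let $v'$ be an honestly
drawn child. Exactly $\alpha Q$ sets $H$ contain $i$, and they satisfy
$V_H(v)=\E V_H(v')$. H\"older's inequality gives
\[
    \prod_{H\ni i}V_H(v)^{1/(\alpha Q)}\ge\E\prod_{H\ni i}V_H(v')^{1/(\alpha Q)}.
\]
The other sets satisfy $V_H(v)\ge V_H(v')$ for every child $v'$. Multiplying
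these inequalities proves the claim by induction. At the root, it says that the
geometric mean of the $V_H$ is at least $\|f\|_{1/\alpha}$.

\paragraph{Indicators.} If $f$ is the indicator of a set of density $\mu$,
then~\eqref{eq:lower} is the bound $\mu^\alpha$. Giving up fairness does not
help. The induction works for any honest distribution, and the $\mu N$ most
likely outcomes always have honest probability at least $\mu$.

\subsection{Matching upper bounds}
Our main result is the following. It is proved in~\S\ref{sec:beacon}
and~\S\ref{sec:protocol}.

\paragraph{Theorem 2.} \emph{Let $N\ge2$ and $k\ge1$.}
\begin{enumerate}
\item[(a)] \emph{For each $0<\mu\le1$ there is a fair protocol such that,
against any coalition with $\beta<1$, every set $T$ of density at most $\mu$
satisfies}
\begin{equation}\label{eq:tuned}
    \prob(\text{output}\in T)\le K\mu^{\alpha}.
\end{equation}
\item[(b)] \emph{There is a fair protocol $\Pi^\star$, depending only on $N$ and
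$k$, such that, against any coalition with $\beta<1$, every set $T$ of any
density $\mu>0$ satisfies}
\begin{equation}\label{eq:universal}
    \prob(\text{output}\in T)\le K\mu^{\alpha}\min\{k^2,\log^3(e/\mu)\}^{\beta}.
\end{equation}
\item[(c)] \emph{If $\beta\le1/4$, then $\Pi^\star$ also satisfies
$\prob(\text{output}\in T)\le\mu+K\beta^c$, with absolute constants.}
\end{enumerate}
\emph{Neither protocol depends on $\beta$. Both run in time polynomial in $k$
and $\log N$, given a public list of primes that can be found once, in expected
polynomial time.}

\medskip
Taking $N=n!$ and integrating over level sets turns this into a statement about
all payoffs.

\paragraph{Theorem 3.} \emph{Let $\beta<1$. For every payoff $f\ge0$,}
\begin{equation}\label{eq:sandwich}
    \|f\|_{1/\alpha}\le V_\beta(\Pi^\star,f)\le K(1+\log n!)^{4\beta}\|f\|_{1/\alpha}.
\end{equation}
\emph{For every payoff $f$ and every finite $q>1/\alpha$,}
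\begin{equation}\label{eq:moment}
    C_\beta(\Pi^\star,f)\le K_{\beta,q}\,\|(f-\E f)_+\|_q,
\end{equation}
\emph{where $K_{\beta,q}$ depends only on $\beta$ and $q$.}

\medskip
The lower bound in~\eqref{eq:sandwich} holds even for a fair protocol designed
with $f$ and $\beta$ in mind, while $\Pi^\star$ knows neither.

\paragraph{Proof.} The lower bound is Theorem 1. For the upper bound, let
$a=\|f\|_{1/\alpha}$, which we may assume is positive, and let $\mu_u$ be the
density of $\{f>u\}$. Nonempty sets have density at least $1/N$,
so~\eqref{eq:universal} gives
\[
    V_\beta(\Pi^\star,f)\le K(1+\log N)^{3\beta}\int_0^\infty\mu_u^\alpha\,du.
\]
The range $u\le a$ contributes at most $a$ to the integral. Since
$\max f\le N^\alpha a$, H\"older's inequality bounds the rest by
\[
    \int_a^{N^\alpha a}(u^{1/\alpha}\mu_u)^\alpha\,\frac{du}{u}
    \le\left(\int_0^\infty u^{1/\alpha-1}\mu_u\,du\right)^{\alpha}(\log N)^\beta
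    \le a(\log N)^\beta.
\]
This proves~\eqref{eq:sandwich}. For~\eqref{eq:moment}, let $g=(f-\E f)_+$ and
$\theta=(\alpha+1/q)/2$. As $\theta<\alpha$, the right side
of~\eqref{eq:universal} is at most $K'\mu^\theta$, with $K'$ depending only on
$\beta$ and $q$. By Markov's inequality,
\[
    C_\beta(\Pi^\star,f)\le V_\beta(\Pi^\star,g)
    \le K'\int_0^\infty\min\{1,(\|g\|_q/u)^{q\theta}\}\,du
    =\frac{K'q\theta}{q\theta-1}\|g\|_q.
\]

\section{A weak beacon}\label{sec:beacon}
We prove Theorem 2 in two stages. In this section we build a protocol, which we
call the \emph{beacon}, that has some positive exponent $c$ in place of
$\alpha$. In the next, we show that any positive exponent can be raised to the
optimal one.

\subsection{Committees}
A \emph{committee} is a list of seats, each held by a sequencer, with
repetitions allowed. It is \emph{good} if at least a fraction $\alpha/2$ of its
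seats are held by honest sequencers. We elect committees by Feige's lightest-bin
rule~\cite{feige}.

\paragraph{Lemma 4.} \emph{For every integer $r\ge0$, there is a protocol that
elects a committee of $2^r$ seats which is good except with probability
$K\exp(-c2^r)$.}

\paragraph{Proof.} Start with $2^R$ seats, where $R$ is the least integer with
$2^R\ge\max\{8k,2^r\}$, and assign them to the sequencers cyclically. The honest
fraction is at least $7\alpha/8$. To go from $2^{s+1}$ seats to $2^s$, let every
seat announce a random bit. Keep the seats that announced the less popular bit,
breaking ties in favor of zero, and fill any vacancies with sequencer 1.

Set $\eps_s=(\alpha/20)2^{-(s-r)/4}$. If $h\le 2^{s+1}$ seats are honest, then
by Hoeffding's inequality each bit is announced by at least $h/2-\eps_s2^s$ of
them, except with probability $2\exp(-\eps_s^22^s)$. In that case the honest
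fraction falls by at most $\eps_s$. Finally,
$\sum_{s\ge r}\eps_s\le3\alpha/8$, and the total failure probability is at most
\[
    \sum_{i\ge0}2\exp(-\alpha^22^r2^{i/2}/400)\le K\exp(-c2^r).
\]

\subsection{The beacon}

\paragraph{Lemma 5.} \emph{For every $N\ge1$ there is a protocol on $N$
outcomes, not depending on $\beta$ and running in time polynomial in $k$ and
$\log N$, whose output lies in any given set of density $\mu$ with probability
at most $K\mu^c$.}

\medskip
The beacon need not be fair. We may therefore discard fewer than half of the
outcomes, which at most doubles $\mu$, and take the outcome set to be
$\F_2^\ell$.

The protocol repeatedly cuts this space by a hyperplane, in the style of the
two-party protocol of~\cite{ggl}. The difficulty is to choose a hyperplane that
splits an unknown target evenly when most sequencers may be dishonest. We do so
by adding small-bias linear functionals~\cite{aghp} whose seeds shrink
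geometrically, so that later speakers have too few choices to undo an honest
one. This use of shrinking seeds is borrowed from condensers for online
sources~\cite{cgrs24}.

\paragraph{Construction.} There are steps $j=\ell,\ell-1,\dots,1$. Before step
$j$, the remaining outcomes form an affine space, which we identify with
$\F_2^j$. The steps with $2^r\le j<2^{r+1}$ make up \emph{epoch} $r$. At the
start of this epoch we elect a \emph{large committee} of $2^r$ seats. Step $j$
is as follows.
\begin{enumerate}
\item Each seat of the large committee announces a random bit. These are the
first $2^r$ coefficients of a linear functional $h_0$ on $\F_2^j$, whose other
coefficients are zero.
\item Elect a new \emph{small committee} of $d$ seats, where $d$ is the largest
power of two with $4^d\le4j^{1/4}$. Let $b_i=4^{d-i}\lceil j^{1/4}\rceil$. For
$i=1,\dots,d$ in order, seat $i$ announces uniform elements $y_i,z_i$ of the
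field with $2^{b_i}$ elements. These define the linear functional
\[
    h_i(u)=\Tr\left(z_i(u_1+u_2y_i+\dots+u_jy_i^{j-1})\right),
\]
where $\Tr$ is the trace to $\F_2$.
\item Let $h=h_0+h_1+\dots+h_d$. Seat $j-2^r+1$ of the large committee announces
a random bit, and we keep the points at which $h$ equals this bit. (If $h=0$, we
cut along the first coordinate instead.)
\end{enumerate}
The seeds $(y_i,z_i)$ have at most $6\sqrt j$ bits in total. Those announced
after seat $i$ have at most $2b_i/3$ bits in total.

\paragraph{Densities.} Let $T_j\subseteq\F_2^j$ be what remains of the target
before step $j$, and let $\rho_j$ be its density. For a linear functional $g$,
write
\[
    \hat T_j(g)=2^{-j}\sum_{u\in T_j}(-1)^{g(u)}.
\]
Whichever bit is announced, and also when $h=0$, we have
\begin{equation}\label{eq:cut}
    \rho_{j-1}\le\rho_j+|\hat T_j(h)|,\qquad|\hat T_j(h)|\le\rho_j.
\end{equation}
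We bound the increase in two ways, one for each committee.

\paragraph{First estimate.} Suppose the large committee is good. It then has at
least $\alpha j/4$ honest seats, so $h_0$ takes any given value with probability
at most $2^{-\alpha j/4}$. The difference $h-h_0$ lies in a fixed set of at most
$2^{6\sqrt j}$ functionals, so $h$ takes any given value with probability at
most $2^{6\sqrt j-\alpha j/4}$. By Parseval's identity,
$\sum_g\hat T_j(g)^2=\rho_j\le1$, and hence
$\E\,\hat T_j(h)^2\le2^{6\sqrt j-\alpha j/4}$. Adding the probability that the
committee is not good, we get
\begin{equation}\label{eq:first}
    \E\rho_{j-1}\le\E\rho_j+K2^{-c_1j}
\end{equation}
for a constant $0<c_1\le1$.

\paragraph{Second estimate.} Suppose seat $i$ of the small committee is honest,
and condition on everything before it speaks. A nonzero polynomial of degree
less than $j$ has fewer than $j$ roots, so
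$0\le\E(-1)^{h_i(u)}\le j2^{-b_i}$ for every $u\ne0$. Expanding the square shows
that, for every fixed functional $g$,
\[
    \E\,\hat T_j(g+h_i)^2\le\rho_j2^{-j}+\rho_j^2\,j2^{-b_i}.
\]
We sum this over the at most $2^{2b_i/3}$ possible choices of the later seats.
Whatever they do,
\[
    \E\,\hat T_j(h)^2\le\rho_j2^{6\sqrt j-j}+\rho_j^2\,j2^{-j^{1/4}/3}.
\]
Now take square roots and use $\sqrt{\rho w}\le\rho/j+jw$ on the first term.
Given the history before step $j$, the small committee has no honest seat with
probability at most $Ke^{-cd}$, and in that case the increase is at most
$\rho_j$ by~\eqref{eq:cut}. Altogether,
\begin{equation}\label{eq:second}
    \E\rho_{j-1}\le(1+\eps_j)\,\E\rho_j+j2^{6\sqrt j-j},
    \qquad
    \eps_j=\frac1j+\sqrt j\,2^{-j^{1/4}/6}+Ke^{-cd}.
\end{equation}
Since $d\to\infty$ with $j$, we have $\eps_j\to0$.

\paragraph{Proof of Lemma 5.} We may assume $0<\mu\le1/2$. Let
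\[
    J=\lfloor\log_2(1/\mu)\rfloor,\qquad J'=\min\{\ell,\lceil J/c_1\rceil\},
\]
so that $1\le J\le J'\le\ell$. Summing~\eqref{eq:first} over $j>J'$ gives
$\E\rho_{J'}\le K2^{-J}$. There are at most $KJ$ steps with $J<j\le J'$.
Applying~\eqref{eq:second} to them gives $\E\rho_J\le2^{-J+o(J)}$, that is,
\[
    \E|T_J|\le2^{o(J)}.
\]
Here $o(J)$ refers to $J\to\infty$ and is uniform in $\ell$, $k$, the target,
and the coalition's strategy.

Let $r$ be the largest integer with $2^{r+1}-1\le J$. Then $2^r>J/4$, and all of
epoch $r$, including its election, takes place after $T_J$ is determined. If its
large committee is good, at least $\alpha J/8$ of its cuts are decided by honest
bits, and each of these removes a given point with probability $1/2$. So each
point of $T_J$ is the output with probability at most
$2^{-\alpha J/8}+Ke^{-cJ}$. By a union bound, the output is in the target with
probability at most $K2^{-cJ+o(J)}$. After adjusting the constants, this is at
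most $K\mu^c$.

\section{The optimal protocol}\label{sec:protocol}
The protocol keeps a list of candidates, and the sequencers take turns deleting
a small part of it. Each deletion is an arithmetic progression. The beacon
chooses its common difference, and the sequencer chooses where it starts.

The analysis has two phases. While many candidates from the target remain, the
beacon usually ensures that \emph{every} available deletion removes nearly its
share of them, so it hardly matters who speaks. Once few remain, we follow them
one at a time, and each must survive the honest sequencers' share of the
deletions. The exponent $\alpha$ comes from this second phase. The exponent of
the beacon affects only the constant.

\subsection{Construction}

\paragraph{Step sizes.} A function $m(p)$ sets the pace: with $p$ candidates
left, the next round deletes a fraction of order $1/m(p)$. For part (a) of
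Theorem 2 we use
\[
    m(p)=\begin{cases}1&p>1/\mu\\(1+\log p)^{3/2}&p\le1/\mu,\end{cases}
\]
and for $\Pi^\star$ we use
\[
    m(p)=\min\{k,(1+\log p)^{3/2}\}.
\]
We fix integers $p_0>p_1>\dots>p_L=1$, all prime except the last, with
$kN\le p_0\le2kN$. Writing $m_t=m(p_t)$ and $\delta_t=\log(p_t/p_{t+1})$, we
require
\begin{equation}\label{eq:steps}
    \frac1{2m_t}\le\delta_t\le\frac{\kappa}{m_t}
\end{equation}
for an absolute constant $\kappa$.

Such a list exists. Bertrand's postulate gives $p_0$. The number of primes up to
$y$ is $\mathrm{li}(y)+O(y\exp(-c_0\sqrt{\log y}))$ for an absolute
$c_0>0$~\cite[Thm.~6.9]{mv}. So, once $p_t$ exceeds an absolute constant, a
fraction of order $1/\log p_t$ of the integers between $p_te^{-1/m_t}$ and
$p_te^{-1/(2m_t)}$ are prime, and we can find $p_{t+1}$ by sampling. Below that
constant we set $p_{t+1}=1$, which satisfies~\eqref{eq:steps} if $\kappa$ is
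large enough. The number of rounds is $L=O(\log^{5/2}p_0)$.

\paragraph{Schedule.} The protocol begins by assigning a speaker $i_t$ to each
round $t=0,\dots,L-1$. Call the round \emph{fine} if
$m_t=(1+\log p_t)^{3/2}$, and \emph{coarse} otherwise. The coarse rounds come
first. We assign them in order, giving each to a sequencer whose total of
$\delta_t$ so far is smallest. The speakers of all the fine rounds are chosen by
a single call to the beacon, whose outcomes are all possible assignments of
sequencers to these rounds.

\paragraph{Rounds.} Number the outcomes by the residues modulo $N$. Sequencer 1
announces a uniform residue $v$. We start with $p_0$ candidates, labeled
$0,\dots,p_0-1$, where the candidate labeled $y$ stands for the outcome
$v+y \bmod N$. Before round $t$ there are $p_t$ candidates, labeled by the
elements of $\F_{p_t}$. The round is as follows.
\begin{enumerate}
\item The beacon selects a nonzero $a\in\F_{p_t}$.
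\item Sequencer $i_t$ announces a uniform $b\in\F_{p_t}$.
\item For $y=0,\dots,p_{t+1}-1$, the candidate labeled $ay+b$ survives and is
relabeled $y$. All others are deleted.
\end{enumerate}
The output is the outcome for which the last candidate stands.

When everyone is honest, $v$ is independent of the initial label of the last
candidate, so the protocol is fair. The list is never stored, since the output
is found by composing $L$ affine maps. The running time is therefore polynomial
in $k$ and $\log N$.

\subsection{While the target is large}
Fix a target $T$ of density at most $\mu$. Let $T_t\subseteq\F_{p_t}$ be the set
of labels, before round $t$, of the candidates that stand for outcomes in $T$,
and let $\rho_t=|T_t|/p_t$. Each outcome starts with at most $p_0/N+1$
candidates, so
\begin{equation}\label{eq:start}
    \rho_0\le(1+1/k)\mu.
\end{equation}

\paragraph{Lemma 6.} \emph{There is a constant $0<\gamma\le1/4$ such that, given
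any history before round $t$, and whether or not its speaker is honest,}
\begin{equation}\label{eq:round}
    \E\rho_{t+1}\le\rho_t+K\delta_t\,\rho_t^{1-\gamma}\left(\frac{m_t^2}{p_t}\right)^{\gamma}.
\end{equation}

\paragraph{Proof.} Write $p=p_t$ and $s=|T_t|$, and assume $s>0$. The round
deletes $d=p-p_{t+1}$ candidates, a fraction $\eta=d/p$. If at least
$(1-\theta)\eta s$ of them are in $T_t$, where $\theta\ge0$, then
\[
    \rho_{t+1}\le\rho_t\left(1+\frac{\theta\eta}{1-\eta}\right)\le\rho_t(1+K\theta\delta_t).
\]
We may always take $\theta=1$. Set $\eps=(\eta^2s)^{-1/4}$.
By~\eqref{eq:steps} we have $\eta\ge1/(4m_t)$, so
$\eps^4\le16m_t^2/(\rho_tp)$. It is therefore enough to show that $\theta$ can
be chosen with $\E\theta\le K\eps^{4\gamma}$. This is clear if $\eps\ge1$, so
assume $\eps<1$.

Let $w=\lceil\eps d\rceil$ and $I=\{0,\dots,w-1\}$, and define
\[
    X_a(u)=|T_t\cap(aI+u)|-\frac{ws}{p}.
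\]
If $a\ne0$ and $u$ are uniform, any two terms of the progression $aI+u$ form a
uniform pair of distinct elements. The events that they lie in $T_t$ have
nonpositive correlation, so $\E X_a(u)^2\le ws/p$. By Markov's inequality, all
but a fraction $\eps$ of the nonzero $a$ satisfy
\begin{equation}\label{eq:gooda}
    \sum_{u\in\F_p}X_a(u)^2\le\frac{ws}{\eps}.
\end{equation}

Fix such an $a$, and let $b$ be arbitrary. The deleted labels form a progression
$Z$ of length $d$ and difference $a$. It contains $aI+u$ for $d-w+1$ different
values of $u$, and each point of $Z$ lies in at most $w$ of these sets.
By~\eqref{eq:gooda} and the Cauchy--Schwarz inequality,
\[
    w\,|T_t\cap Z|\ge(d-w+1)\frac{ws}{p}-\sqrt{\frac{dws}{\eps}}.
\]
Using $w-1\le\eps d\le w$ and $\sqrt s=\eps^2\eta s$, we get
\[
    |T_t\cap Z|\ge(1-\eps)\eta s-\frac{\sqrt s}{\eps}=(1-2\eps)\eta s.
\]
So we may take $\theta=2\eps$ whenever~\eqref{eq:gooda} holds. By Lemma 5, the
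beacon's choice violates~\eqref{eq:gooda} with probability at most $K\eps^c$.
Hence $\E\theta\le2\eps+K\eps^c$, and $\gamma=\min\{c,1\}/4$ works.

\paragraph{Accumulating the error.} Condition on the history up to the choice of
the schedule, and let $\bar\rho_t$ be the conditional expectation of $\rho_t$.
By Jensen's inequality, \eqref{eq:round} holds with $\bar\rho_{t+1}$ on the left
and $\bar\rho_t$ on the right. The concavity of $y\mapsto y^\gamma$ then gives
\begin{equation}\label{eq:recursion}
    \bar\rho_{t+1}^{\,\gamma}\le\bar\rho_t^{\,\gamma}+K\delta_t(m_t^2/p_t)^\gamma.
\end{equation}

Fix a time $\tau$. For $\Pi^\star$, set $M=m(p_\tau)$. For the protocol of part
(a), take $\tau$ to be the first time with $p_\tau\le1/\mu$, and set $M=1$.
Writing $u_t=\log(p_t/p_\tau)$, in both cases we have
$m_t\le M(1+u_t)^{3/2}$ for $t<\tau$. Since $\delta_t=u_t-u_{t+1}$,
\[
    \sum_{t<\tau}\delta_t\left(\frac{m_t^2}{p_t}\right)^\gamma
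    \le K\left(\frac{M^2}{p_\tau}\right)^\gamma\sum_{t<\tau}\delta_te^{-\gamma u_t/2}
    \le K\left(\frac{M^2}{p_\tau}\right)^\gamma\int_0^\infty e^{-\gamma u/2}\,du.
\]
Summing~\eqref{eq:recursion}, we find that, for every schedule,
\begin{equation}\label{eq:dense}
    \bar\rho_\tau^{\,\gamma}\le\bar\rho_0^{\,\gamma}+K(M^2/p_\tau)^\gamma.
\end{equation}
In particular, by~\eqref{eq:start}, the conditional expectation of $|T_\tau|$ is
at most $K(\mu p_\tau+M^2)$.

\subsection{Once the target is small}
Let $H$ be the set of honest sequencers. If $i_t\in H$, a given candidate
survives round $t$ with probability exactly $e^{-\delta_t}$, whatever $a$ is.
Also, $\sum_{t\ge\tau}\delta_t=\log p_\tau$. So, given the history before round
$\tau$, a candidate that is still present is the last one with probability at
most
\begin{equation}\label{eq:survive}
    p_\tau^{-\alpha}e^{D},\qquad\text{where}\quad
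    D=\sum_{t\ge\tau}\delta_t\left(\alpha-\ones[i_t\in H]\right).
\end{equation}
The quantity $D$ depends only on the schedule. It measures how far the honest
sequencers fall short of their share of the remaining deletions.

\paragraph{Lemma 7.} \emph{For any fixed $\tau$ as above, $\E e^D\le K$.}

\paragraph{Proof.} Coarse rounds contribute to $D$ only in $\Pi^\star$, where
they have $\delta_t\le\kappa/k$. The rule that assigns them keeps the totals of
any two sequencers within $\kappa/k$ of each other at all times. Over any range
of consecutive coarse rounds, each sequencer's total is then within $2\kappa/k$
of the average. So these rounds contribute at most $2\kappa$ to $D$.

For the fine rounds, \eqref{eq:steps} gives
\[
    \sum_{t\ \text{fine}}\delta_t^2\le\kappa\sum_t\frac{\delta_t}{(1+\log p_t)^{3/2}}
    \le\kappa\int_0^\infty\frac{du}{(1+u)^{3/2}}=2\kappa.
\]
Under a uniform assignment of speakers, their terms in $D$ are independent with
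mean zero. By Hoeffding's inequality, the assignments for which these terms sum
to more than $\lambda\ge0$ have density at most $e^{-\lambda^2/\kappa}$. Lemma 5
now gives $\prob(D>2\kappa+\lambda)\le Ke^{-c\lambda^2}$, and integrating this
tail proves the claim.

\subsection{Proof of Theorem 2}

\paragraph{Parts (a) and (b).} Set $R=1$ for part (a) and
$R=\min\{k^2,\log^3(e/\mu)\}$ for part (b). Let $\tau$ be the first time with
$p_\tau\le R/\mu$. In both cases $M^2\le KR$. For part (b), this uses
$1+\log(R/\mu)\le4\log(e/\mu)$.

If $\tau>0$, then $p_\tau\ge e^{-\kappa}R/\mu$ by~\eqref{eq:steps}. Given the
schedule, $T_\tau$ has expected size at most $KR$ by~\eqref{eq:dense}, and each
of its candidates is the last with probability at most~\eqref{eq:survive}. A
union bound and Lemma 7 give
\[
    \prob(\text{output}\in T)\le KR\,p_\tau^{-\alpha}\,\E e^D\le K\mu^\alpha R^\beta.
\]
If $\tau=0$, then $|T_0|\le2\mu p_0$, and the same union bound gives
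$K\mu p_0^\beta\le K\mu^\alpha R^\beta$. This proves~\eqref{eq:tuned}
and~\eqref{eq:universal}.

\paragraph{Part (c).} The case $\beta=0$ is fairness, so assume
$1/k\le\beta\le1/4$. All constants are now absolute, since $\alpha\ge3/4$. Let
$\tau$ be the first time with $p_\tau\le1/\beta$. As $p_0>k$, we have $\tau>0$
and $p_\tau\ge e^{-\kappa}/\beta$. Thus $M^2/p_\tau\le K\sqrt\beta$.
Raising~\eqref{eq:dense} to the power $1/\gamma$ and using~\eqref{eq:start}
gives
\[
    \bar\rho_\tau\le\mu+K\beta^c.
\]
At most $2\log^{5/2}(e/\beta)$ rounds remain. All of them are fine, because
$p_\tau\le k$ and $(1+\log k)^{3/2}\le k$ for $k\ge4$. The assignments that give
any of these rounds to the coalition have density at most
$2\beta\log^{5/2}(e/\beta)$, so the beacon picks one with probability at most
$K\beta^c$. For every other schedule, the last candidate is uniform among those
present at time $\tau$, and the output lies in $T$ with probability
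$\bar\rho_\tau$. Adding the two contributions completes the proof.

\section{Examples and spectra}
We now apply these results to the three kinds of bounds studied
in~\cite{specter}. Throughout, $0<\beta<1$ is fixed and the number of sequencers
is arbitrary.

\subsection{Spiky and smooth payoffs}

\paragraph{Worst-cost functions.} The normalized payoffs with the highest cost
for a monopolist pay 1 on a single arrangement of the transactions and 0 on all
others. Such a payoff is the indicator of a set of permutations, of density
$\mu$, say. The monopolist's cost is $1-\mu$ and the lottery's is
$\beta(1-\mu)$, while
\[
    \mu^{1-\beta}-\mu\le C_\beta(\Pi^\star,f)\le K\mu^{1-\beta}\log^{3\beta}(e/\mu).
\]
The lower bound holds for every fair protocol. In the liquidation example
of~\cite{specter}, $\mu$ is $2^{-n}$ up to a polynomial factor. The least
possible cost is then $2^{-(1-\beta)n}$, again up to a polynomial factor.

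\paragraph{Smooth payoffs.} Suppose that swapping two transactions changes $f$
by at most $\Delta$. For a monopolist, \cite{specter} gives
$C(f)\le(n-1)\Delta$. Here we have
\begin{equation}\label{eq:smooth}
    C_\beta(\Pi^\star,f)\le K\Delta\sqrt n,
\end{equation}
even when the coalition is a large majority. To prove this, we follow
Maurey~\cite{maurey} and reveal a uniform permutation one position at a time.
The conditional distributions for two values at the next position are related by
a single swap, so each martingale increment of $f$ lies in an interval of length
$\Delta$. The set $\{f>\E f+u\}$ thus has density at most
$\exp(-2u^2/(n\Delta^2))$. Bounding~\eqref{eq:universal} by $K\mu^{\alpha/2}$
and integrating over $u\ge0$ gives~\eqref{eq:smooth}.

\paragraph{Tightness.} The order $\sqrt n$ cannot be improved. For even $n$, let
$Y$ count how many of the first $n/2$ transactions are placed in the first half
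of the block, and let $f=(Y-n/4)_+$. We may take $\Delta=1$, and both the
monopolist and the lottery have cost of order $n$. The variable $Y$ is
hypergeometric, so $f/\sqrt n$ converges in distribution to the positive part of
a centered Gaussian. The tail bound above shows that its moments converge too.
The limit is not constant, so $\|f\|_{1/\alpha}-\|f\|_1$ is of order $\sqrt n$.
By Theorem 1, this is a lower bound on the cost of every fair protocol.

\subsection{The spectral threshold}
Let $G$ be a connected graph on the permutations, let $\lambda_2$ be the
smallest nonzero eigenvalue of its Laplacian, and let $C_G(f)$ be the sum of
$(f(\pi)-f(\pi'))^2$ over its edges. The spectral upper bound
of~\cite{specter} is
\[
    C(f)\le\sqrt{C_G(f)/\lambda_2}.
\]

\paragraph{Honest majority.} If $\beta<1/2$, then $q=2$ is allowed
in~\eqref{eq:moment}. Expanding $f$ in eigenvectors gives
$C_G(f)\ge\lambda_2\,n!\,\sigma(f)^2$. So, for every payoff and every such
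graph,
\begin{equation}\label{eq:spectral}
    C_\beta(\Pi^\star,f)\le K_{\beta,2}\,\sigma(f)
    \le\frac{K_{\beta,2}}{\sqrt{n!}}\sqrt{\frac{C_G(f)}{\lambda_2}}.
\end{equation}
This is the monopolist's bound divided by $\sqrt{n!}$, up to a constant.

For the transposition graph, $\lambda_2=n$~\cite{ds}. If $\pi$ is uniform and
$\pi'$ is obtained from it by a uniformly random swap, \eqref{eq:spectral}
becomes
\[
    C_\beta(\Pi^\star,f)\le\frac{K_{\beta,2}}2\sqrt{(n-1)\,\E(f(\pi)-f(\pi'))^2}.
\]
With an honest majority, then, the mean square effect of one swap on a random
block bounds the cost of MEV. No information about the worst ordering is needed.

\paragraph{Dishonest majority.} If $\beta>1/2$, no fair protocol
satisfies~\eqref{eq:spectral} with a constant independent of $n$. Take distinct
transactions and let $f$ be the indicator of one permutation. By Theorem 1, its
cost is at least $(n!)^{\beta-1}-1/n!$. But $\sigma(f)\le(n!)^{-1/2}$, and on
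the transposition graph $C_G(f)/\lambda_2=(n-1)/2$. At $\beta=1/2$ exactly,
applying~\eqref{eq:sandwich} to $(f-\E f)_+$ gives~\eqref{eq:spectral} with
$K(1+\log n!)^2$ in place of $K_{\beta,2}$.

\paragraph{Small coalitions.} The constant in~\eqref{eq:spectral} can be taken
to vanish with $\beta$. For $\beta\le1/4$, and with absolute constants,
\[
    C_\beta(\Pi^\star,f)\le K\beta^c\sigma(f).
\]
Indeed, let $\mu_u$ be the density of $\{f>\E f+u\}$, and let $P_u$ be the
probability of this set under the coalition's strategy. The coalition's gain is
$\int_{-\infty}^\infty(P_u-\mu_u)\,du$. By Theorem 2(c), the integrand is at
most $K\beta^c$. It is also at most $K\mu_u^{2/3}$ for $u>0$,
by~\eqref{eq:universal}, and at most $1-\mu_u$ for $u<0$. By Chebyshev's
inequality, both of these are at most $K(\sigma(f)/|u|)^{4/3}$. Integrating the
smaller of the two bounds gives $K\beta^{c/4}\sigma(f)$, which is the claim
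after renaming $c$.

\section{Conclusion}
We studied the cost of MEV when a fixed list of transactions is ordered by many
sequencers, with no trusted party, against a fixed coalition of unlimited
computing power. A share $\beta<1$ of the sequencers can always earn the
$L^{1/(1-\beta)}$ norm of a nonnegative payoff from a fair protocol, and one
efficient protocol holds them to this amount up to a power of $\log n!$. How the
right to order is divided matters a great deal. Rotating it among leaders only
scales the monopolist's cost by $\beta$. Sharing it within each block makes the
cost of the liquidation example exponentially small and reduces the worst cost
of smooth payoffs from order $n$ to order $\sqrt n$. The gain is modest for
payoffs, such as a single frontrun, whose standard deviation is already
comparable to their range.

\paragraph{Future work.} We do not know whether some logarithmic factor
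in~\eqref{eq:universal} is necessary when one protocol must serve all densities
and $k$ is unbounded, or whether~\eqref{eq:spectral} can hold with a constant at
$\beta=1/2$. Our protocols also use polynomially many rounds, while those
of~\cite{gvz} use very few. It would be useful to know how many rounds the
optimal exponent requires, and what changes when the coalition may also add
transactions to the block.

\end{document}
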